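\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\begin{document}

\begin{center}
{\bf \large Monotone Choice and Ranking\\ from the Support of Maximal Lotteries}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract}. A candidate is essential if some optimal strategy of the
pairwise comparison game, that is, some maximal lottery, uses it. The set of
essential candidates is monotone, but maximal lotteries are not, and the usual
ways of picking one essential candidate lose monotonicity too. For ballots that
are linear orders, we construct a monotone single-valued rule that always elects
an essential candidate. It runs in polynomial time and depends on an auxiliary
order of the candidates. Averaging over orders gives an anonymous, neutral and
monotone lottery whose support is exactly the essential set. More generally,
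every set-monotonic rule has a monotone single-valued refinement. We then extend
the winner to a monotone strict ranking which, for the unweighted game, also
respects the covering relation. Finally, we show that a monotone rule cannot
break the tie from the comparisons inside the essential set alone, cannot put
the whole set at the top of a strict ranking, and cannot keep both the support
and the majority guarantee of maximal lotteries.

\bigskip

{\large \bf 1. Introduction}
\medskip

This paper asks whether the winner of an election can be taken from the
equilibrium of electoral competition in such a way that additional support never
harms a candidate. Voters submit rankings, and the rankings define a symmetric
zero-sum game: two parties nominate one candidate each and receive the result of
the pairwise vote. Several solutions are built on this game.

{\bf Maximal lotteries} are its optimal mixed strategies (Kreweras 1965,
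Fishburn 1984). They select a Condorcet winner when there is one and have a
strong axiomatic foundation (Brandl, Brandt, Seedig 2016). Their well-known
defect is that they are not monotone: a candidate may lose probability by moving
up on a ballot (see Brandl, Brandt, Stricker 2022).

{\bf The essential set} consists of the candidates used by optimal strategies
(Dutta, Laslier 1999). For unweighted tournaments it is called {\bf the
bipartisan set} (Laffond, Laslier, Le Breton 1993). It lies in the minimal
covering set (Dutta 1988) and is the most discriminating stable tournament
solution (Brandt 2026). It is monotone and even set-monotonic (Brandt 2015).
However, in a tournament without a Condorcet winner it has at least three
members, and an election has to choose one of them. Example~1 below shows how
monotonicity is lost at this last step.

{\bf The coalitional approach} of Kondratev and Mazalov (2015) lets a coalition
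of candidates play the game against its complement and ranks the candidates by
the Shapley value of the resulting cooperative game; see also (Kondratev,
Mazalov 2020). This ranking is monotone. On the other hand, the Shapley value
gives positive weight to candidates that no optimal strategy uses.

We show that monotonicity and the equilibrium support can be had together. The
candidates join a coalition one at a time. We stop as soon as the coalition has
a mixed strategy that uses the newcomer, beats every outsider, and loses to no
earlier member. The newcomer is elected. This rule is monotone and elects only
essential candidates, and every essential candidate is elected for some order of
arrival (Theorem~1). A related argument gives a monotone single-valued
refinement of any set-monotonic rule (Theorem~2). Theorem~3 passes from winners
to rankings. For the unweighted game it gives a strict ranking that has all five
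properties studied by Kondratev and Mazalov, is computable in polynomial time,
and starts with an essential candidate. Unlike their ranking it is not neutral,
as it uses a fixed numbering of the candidates. Theorem~4 rules out four natural
strengthenings.

To our knowledge, no monotone single-valued rule and no monotone lottery
confined to the bipartisan or essential set was known. The closest work, apart
from that already cited, is the following. Sanver and Zwicker (2012) relate the
monotonicity of set-valued rules to tie-breaking by a fixed order. Bouyssou
(2004) studies the failures of monotonicity in rankings obtained by repeated
choice; iterative maximal lotteries (Lanctot et al. 2023) are a recent ranking
of that kind. Peters (2024) constructs monotone set-valued and randomized rules
for proportional committees. Electing the pivot of a random order is the idea of
Shapley and Shubik (1954), and values of games that depend on the order of
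arrival were introduced by Nowak and Radzik (1994). The order used in Section~4
is a form of the lexicographic breadth-first search of Rose, Tarjan and Lueker
(1976).

\bigskip

{\large \bf 2. The choice and ranking problems}
\medskip

Let $A$ be a set of $m\geq 2$ candidates. A profile $R$ consists of $n$ ballots,
each a linear order on $A$. Write $h(x,y)$ for the number of voters who rank $x$
above $y$. We say that $x$ beats $y$, and write $x\to y$, if $h(x,y)>n/2$.
Throughout, $M$ denotes either {\bf the majority matrix} or {\bf the margin
matrix}, given respectively by
\begin{equation*}
M(x,y)=\operatorname{sign}\bigl(h(x,y)-h(y,x)\bigr)
\qquad\text{and}\qquad M(x,y)=h(x,y)-h(y,x).
\end{equation*}
Statements that do not specify the matrix hold for both. For lotteries $p,q$ on
$A$ put $M(p,q)=\sum_{x,y}p_xq_yM(x,y)$, and identify a candidate with the
lottery concentrated on it. Then $M(p,q)=-M(q,p)$. A lottery $q$ is
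{\bf optimal} if $M(q,z)\geq 0$ for all $z\in A$. The essential set $E=E(R)$ is
the union of the supports of the optimal lotteries.

A profile $R'$ is a {\bf lift of $x$} in $R$ if one voter exchanges $x$ with the
candidate $y$ immediately above it. Objects computed from $R'$ carry a prime.
Thus $M'(x,y)\geq M(x,y)$, and the entries for all pairs other than $\{x,y\}$
are unchanged.

{\bf Monotonicity.} A single-valued or set-valued rule is monotone if a chosen
candidate remains chosen after its lift. A lottery rule is monotone if a lift of
$x$ does not reduce the probability of $x$. A strict ranking procedure is
monotone if a lift of $x$ does not increase the number of candidates ranked
above $x$.

A rule is anonymous if it ignores the names of the voters, and neutral if it
commutes with renaming the candidates. For rankings we also use the other four
properties of Kondratev and Mazalov (2015), stated here for strict rankings.

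{\bf Unanimity.} A candidate preferred to $y$ by all voters is ranked above $y$.

{\bf The Condorcet property.} A candidate that beats all others is ranked first.

{\bf The strong Condorcet property.} If $x$ covers $y$, then $x$ is ranked above
$y$. Here $x$ {\bf covers} $y$ if, in the majority matrix, $M(x,y)=1$ and
$M(x,z)\geq M(y,z)$ for all $z$. Covering is a strict partial order.

{\bf The majority rule.} When sufficiently many copies of one ballot are added
to a profile, the ranking coincides with that ballot.

We need one classical fact (Tucker 1956): for every skew-symmetric matrix $M$
there is an optimal lottery $q$ with $q_z+M(q,z)>0$ for all $z$.

\medskip
\noindent {\bf Lemma~1.} \textit{(a) If $p$ is optimal and $M(p,z)>0$, then
$z\notin E$.}

\textit{(b) There is an optimal $q$ with $q_z>0$ for all $z\in E$ and $M(q,z)>0$
for all $z\notin E$.}

\textit{(c) If $M(c,x)>0$ and $M(c,z)\geq M(x,z)$ for all $z$, then
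$x\notin E$.}

\textsl{Proof.}

If $p$ and $r$ are optimal, then $M(p,r)$ and $M(r,p)$ are both nonnegative,
hence zero. So $r_z=0$ whenever $M(p,z)>0$, which is (a). Take Tucker's lottery
$q$. For $z\in E$ we have $M(q,z)=0$ by (a), and for $z\notin E$ we have
$q_z=0$. This gives (b). In (c), the assumption $x\in E$ would give
$M(c,q)>M(x,q)=0$, contrary to the optimality of $q$.

\medskip
In particular, an optimal lottery that has a positive payoff against every
candidate outside its support has support exactly $E$. All essential sets in
our examples are found in this way.

\medskip
{\bf Example~1.} Three voters rank four candidates as follows.
\begin{center}
{\small\textit{The preference profile in Example~1.} \\
\vspace{3mm}
\begin{tabular}{|c|c|c|}
\hline
1 & 1 & 1 \\
\hline
a & b & d \\
b & c & c \\
c & d & a \\
d & a & b \\
\hline
\end{tabular}
}
\end{center}
The two matrices coincide here, and $E=\{a,b,c\}$. If the third voter lifts $a$
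above $c$, the essential set becomes $\{a,b,d\}$. Tie-breaking by the priority
$d,a,b,c$ therefore elects $a$ before the lift and $d$ after it.

\bigskip

{\large \bf 3. The winner as the pivot of a growing coalition}
\medskip

Let $k\in K\subseteq A$. We say that $k$ {\bf leads} the coalition $K$ if there
is a lottery $p$ supported in $K$ such that
\begin{equation}
p_k>0,\qquad M(p,z)>0\ \ (z\notin K),\qquad
M(p,z)\geq 0\ \ (z\in K\setminus\{k\}).
\end{equation}
Such a lottery is called a certificate. The middle condition says that $K$ wins
the Kondratev--Mazalov game against its complement. The last one says that no
member other than the leader could beat the common strategy. Nothing is required
of $M(p,k)$, and this is why a leader cannot be harmed by becoming stronger.

\medskip
\noindent {\bf Lemma~2.} \textit{(a) If $k$ leads $K$, then $k\in E$.}

\textit{(b) If $k\in E\subseteq K$, then $k$ leads $K$.}

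\textit{(c) If $k$ leads $K$, then $k$ leads every coalition containing $K$.}

\textit{(d) If $k$ leads $K$ and $j$ leads $J$, then $k\in J$ or $j\in K$.}

\textit{(e) Let $R'$ be a lift of $x$ in $R$. If $x$ leads $K$ at $R$, it leads
$K$ at $R'$. If $x\notin J$ and $j$ leads $J$ at $R'$, then $j$ leads $J$ at
$R$.}

\textsl{Proof.}

Let $q$ be the lottery of Lemma~1(b). Suppose that $p$ is a certificate for
$k\notin E$. Since $q_k=0$, condition (1) gives $M(p,q)\geq 0$. But
$M(q,p)\geq p_kM(q,k)>0$, a contradiction. This proves (a). In (b) the lottery
$q$ is a certificate, and in (c) the old certificate still works.

For (d), let $p$ and $r$ be the certificates of $k$ and $j$. If $k\notin J$ and
$j\notin K$, then $r_k=0$ and $M(p,r)\geq r_jM(p,j)>0$. By symmetry $M(r,p)>0$,
which is impossible.

For (e), note that $M'(p,z)\geq M(p,z)$ for every $p$ and every $z\neq x$. This
gives the first assertion. If $p_x=0$, then $M(p,z)\geq M'(p,z)$ for every $z$,
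which gives the second.

\medskip
Let $\pi$ be a list of all candidates, and let $K_\pi(k)$ consist of $k$ and its
predecessors in $\pi$. {\bf The pivot} $f(R,\pi)$ is the first candidate $k$ in
the list that leads $K_\pi(k)$. By Lemma~2(b), the last essential candidate in
the list has this property, so the pivot exists. By Lemma~2(a), it is essential.

We allow the list to depend on the profile. A map $R\mapsto\pi(R)$ is an
{\bf admissible scanning} if, whenever $R'$ is a lift of $x$ in $R$, the list of
predecessors of $x$ in $\pi(R)$ is an initial segment of $\pi(R')$. A constant
list is admissible. So is the ballot of a fixed voter, read from the bottom to
the top.

\medskip
\noindent {\bf Lemma~3.} \textit{For every admissible scanning, the rule
$R\mapsto f(R,\pi(R))$ is monotone.}

\textsl{Proof.}

Let $x$ be the pivot at $R$, and let $R'$ be a lift of $x$. By Lemma~2(e), $x$
leads $K_\pi(x)$ at $R'$. By admissibility and Lemma~2(c), it also leads
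$K_{\pi'}(x)$ at $R'$.

Suppose that some $j$ precedes $x$ in $\pi'$ and leads $J=K_{\pi'}(j)$ at $R'$.
Since $x\notin J$, Lemma~2(d) gives $j\in K_\pi(x)$. Hence $j$ precedes $x$ in
$\pi$, and admissibility gives $J=K_\pi(j)$. By Lemma~2(e), $j$ leads this
coalition at $R$ as well. This contradicts the choice of $x$ as the first such
candidate.

\medskip
The next lemma shows that no essential candidate is lost.

\medskip
\noindent {\bf Lemma~4.} \textit{If $K$ is nonempty and every member of $K$
leads $K$, then $E\subseteq K$.}

\textsl{Proof.}

For $i\in K$ let $p^i$ be a certificate of $i$, and put $Z_{ij}=M(p^i,j)$ for
$i,j\in K$. The off-diagonal entries of $Z$ are nonnegative, so $Z+cI$ is a
nonnegative matrix for large $c$. By the Perron--Frobenius theorem it has a
nonnegative left eigenvector. Thus $\lambda Z=\theta\lambda$ for some lottery
$\lambda$ on $K$ and some real $\theta$. For $p=\sum_i\lambda_ip^i$ we obtain
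$M(p,j)=\theta\lambda_j$ for all $j\in K$. Therefore
\begin{equation*}
0=M(p,p)=\theta\sum_{j\in K}\lambda_jp_j,
\qquad\text{where}\qquad
\sum_{j\in K}\lambda_jp_j\geq\sum_{j\in K}\lambda_j^2p^j_j>0.
\end{equation*}
Hence $\theta=0$. Also $M(p,z)>0$ for $z\notin K$, because this holds for each
$p^i$. So $p$ is optimal, and Lemma~1(a) gives $E\subseteq K$.

\medskip
\noindent {\bf Theorem~1.} \textit{Let $M$ be the majority matrix or the margin
matrix, with any numbers of candidates and voters.}

\textit{(a) For every fixed list $\pi$, the pivot $f(\cdot,\pi)$ is an
anonymous, monotone, single-valued rule. It always elects an essential candidate
and is computable in polynomial time.}

\textit{(b) The lottery rule
\begin{equation*}
\psi_x(R)=\frac{1}{m!}\,\bigl|\{\pi:\ f(R,\pi)=x\}\bigr|,\qquad x\in A,
\end{equation*}
is anonymous, neutral and monotone. Moreover, $\psi_x(R)>0$ if and only if
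$x\in E(R)$.}

\textsl{Proof.}

We have seen that the pivot is essential. It is monotone by Lemma~3 and
anonymous because it depends only on $M$ and $\pi$. The conditions in (1) are
homogeneous, so we may drop the normalization of $p$ and replace each ``$>0$''
by ``$\geq 1$''. The pivot is then found by solving at most $m$ linear
feasibility problems. This proves (a).

The rule $\psi$ is an average of anonymous monotone rules. It is neutral because
the average is taken over all lists, and its support lies in $E$.

It remains to find, for a given $x\in E$, a list with pivot $x$. By Lemma~4,
every nonempty $K\subseteq E\setminus\{x\}$ has a member that does not lead $K$.
Order $E\setminus\{x\}$ from the end: put last a member that does not lead this
set, remove it, and repeat. Append $x$, and then the inessential candidates. In
the resulting list no predecessor $j$ of $x$ leads $K_\pi(j)$, whereas $x$ leads
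$K_\pi(x)=E$ by Lemma~2(b). So $x$ is the pivot.

\medskip
{\bf Remark}. A winner can be drawn from $\psi$ by computing the pivot of one
random list. Lemma~3 also gives two deterministic variants. Scanning along a
chairperson's ballot gives a neutral rule. If one alternative is a designated
status quo, we may scan it first and the others by increasing margin against it.
This scanning is admissible and anonymous, and it needs a fixed order only to
separate equal margins.

\medskip
{\bf Example~2.} Take the election with 45 voters from Example~1 of (Kondratev,
Mazalov 2015). Its majority relation is
\begin{equation*}
a\to c,d;\qquad b\to a,d;\qquad c\to b,e;\qquad d\to c;\qquad e\to a,b,d.
\end{equation*}
For the majority matrix, $E=\{a,c,e\}$. The lottery $\frac13c+\frac23e$
certifies that $c$ leads $\{c,e\}$. For every lottery $p$ we have
\begin{gather*}
M(p,d)+M(p,e)=p_e-p_d,\qquad M(p,b)+M(p,c)=p_c-p_b,\\
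M(p,a)+M(p,c)=p_a-p_c.
\end{gather*}
It follows that a coalition with a leader contains $c$ and $e$, and that it also
contains $a$ unless the leader is $c$. So the pivot is $c$ if $e$ precedes $c$,
and otherwise it is the last of $a,c,e$. The first row of the table is quoted
from the cited paper.
\begin{center}
{\small\textit{Three lotteries in Example~2.} \\
\vspace{3mm}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $a$ & $b$ & $c$ & $d$ & $e$ \\
\hline
Shapley value & 0.167 & 0.083 & 0.333 & 0.083 & 0.333 \\
\hline
Maximal lottery & 1/3 & 0 & 1/3 & 0 & 1/3 \\
\hline
$\psi$ & 1/6 & 0 & 1/2 & 0 & 1/3 \\
\hline
\end{tabular}
}
\end{center}

The existence of a monotone refinement does not depend on the linear structure
of the game. Let $F$ assign a nonempty set of candidates to each profile.
Following Brandt (2015), call $F$ {\bf set-monotonic} if $F(R)$ does not change
when a voter moves a candidate outside $F(R)$ down by one position. Examples
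include the top cycle, the minimal covering set and the bipartisan set. A
set-monotonic rule is monotone: if $x$ is unchosen after its lift, then undoing
the lift does not change the set.

\medskip
\noindent {\bf Theorem~2.} \textit{For every set-monotonic rule $F$ defined on
all profiles of linear orders, there is a monotone single-valued rule $g$ with
$g(R)\in F(R)$ for all $R$.}

\textsl{Proof.}

Number the candidates $1,\ldots,m$. Call $Q$ a $k$-improvement of $R$ if, for
all $i\leq k$ and all $z$, every voter who ranks $i$ above $z$ in $R$ does so in
$Q$. This relation is reflexive and transitive. Call $k$ secure at $R$ if
$k\in F(Q)$ for every $k$-improvement $Q$ of $R$.

The largest $k\in F(R)$ is secure. Indeed, a $k$-improvement $Q$ can be reached
from $R$ by adjacent exchanges, each reversing a pair on which $R$ and $Q$
disagree. Every such exchange lowers a candidate with a number greater than $k$,
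so the chosen set never changes. Define $g(R)$ as the smallest secure candidate.
Then $g(R)\in F(R)$.

Let $k=g(R)$, and let $R'$ arise when voter $v$ lifts $k$ above $y$. For $j<k$,
the profile $R$ is a $j$-improvement of $R'$. If $j$ were secure at $R'$, it
would be secure at $R$ by transitivity. Hence it suffices to show that $k$ is
secure at $R'$.

If $y>k$, then $R'$ is a $k$-improvement of $R$, and transitivity applies again.
Let $y<k$, and let $Q'$ be a $k$-improvement of $R'$. Voter $v$ ranks $k$ above
$y$ in $Q'$. Form $Q$ by moving $k$ down in that ballot to the position just
below $y$. We check that $Q$ is a $k$-improvement of $R$. Only the comparisons
of voter $v$ involving $k$ need attention.

A candidate $i<k$ above $k$ in $R$ either is $y$ or is above $y$ in $R'$, and
hence in $Q'$. So it is above $k$ in $Q$. A candidate below $k$ in $R$ is below
$y$ in $R'$, and hence in $Q'$ because $y<k$. So it is below $k$ in $Q$. Thus
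$k\in F(Q)$, and the monotonicity of $F$ gives $k\in F(Q')$.

\bigskip

{\large \bf 4. Ranking with an essential winner}
\medskip

To obtain a ranking, we move the pivot to the top of a preliminary ranking. This
needs care. A lift of a losing candidate $x$ can pass the victory from someone
above $x$ to someone below $x$, and then $x$ drops by one place. The following
lemma says how the preliminary ranking must fit the scanning.

\medskip
\noindent {\bf Lemma~5.} \textit{Let $\pi$ be an admissible scanning, and let
$\tau$ be a strict ranking procedure with two properties:}

\textit{(i) every essential candidate is above, in $\tau(R)$, all its
predecessors in $\pi(R)$;}

\textit{(ii) every candidate below $x$ in $\tau(R)$ stays below $x$ after a lift
of $x$.}

\textit{Then the procedure that moves $f(R,\pi(R))$ to the top of $\tau(R)$ is
monotone.}

\textsl{Proof.}

Let $f$ and $f'$ be the pivots before and after a lift of $x$. If $f'=x$, there
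is nothing to prove. If $f=x$, then $f'=x$ by Lemma~3. So assume that neither
pivot is $x$. Let $U$ and $U'$ be the sets of candidates above $x$ in $\tau$ and
$\tau'$. By (ii), $U'\subseteq U$. We must show that
\begin{equation*}
|U'\cup\{f'\}|\leq|U\cup\{f\}|.
\end{equation*}
This is clear if $f\notin U$. Assuming $f\in U$, we prove that $f'\in U$.

If $f'$ follows $x$ in $\pi'$, then $f'\in U'\subseteq U$ by (i). Otherwise
$x\notin K_{\pi'}(f')$. By Lemma~2(e), $f'$ then leads $K_{\pi'}(f')$ already at
$R$, and so it is essential at $R$. If $f'$ follows $x$ in $\pi$, then $f'\in U$
by (i). If $f'$ precedes $x$ in $\pi$, admissibility gives
$K_{\pi'}(f')=K_\pi(f')$. Hence either $f=f'$, or $f$ precedes $f'$ in $\pi$ and
is below it in $\tau$ by (i). In both cases $f'\in U$.

\medskip
Now let $M$ be the majority matrix, and fix a numbering of the candidates. We
build the list $\pi$ step by step. Suppose that $b_1,\ldots,b_t$ have been
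listed. Give each remaining candidate $z$ the key
\begin{equation*}
\bigl(M(z,b_1),\ldots,M(z,b_t)\bigr),
\end{equation*}
and let $b_{t+1}$ be the remaining candidate with the lexicographically smallest
key. Equal keys are separated by taking the smallest number.

Let $C(x)$ consist of $x$ and all candidates covering $x$. Define the penalty
\begin{equation}
P(x)=\sum_{t:\ b_t\in C(x)}2^{m-t},
\end{equation}
and let $\tau$ rank the candidates by increasing penalty. The sets $C(x)$ are
distinct, so $\tau$ is strict. It places $x$ above $z$ exactly when the first
member, in $\pi$, of the symmetric difference $C(x)\triangle C(z)$ belongs to
$C(z)$.

\medskip
\noindent {\bf Lemma~6.} \textit{For the majority matrix, this scanning is
admissible, and $\tau$ has properties (i) and (ii) of Lemma~5.}

\textsl{Proof.}

Consider a lift of $x$ above $y$. As long as $x$ is not listed, the lift leaves
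the keys of the other candidates unchanged and does not decrease the key of $x$.
So the predecessors of $x$ are selected as before, and the scanning is
admissible.

An essential candidate $b_t$ is uncovered by Lemma~1(c). Its penalty is
$2^{m-t}$, which is less than the penalty of any predecessor. This is (i).

For (ii), let $z$ be below $x$ in $\tau$. We may assume $M'(x,y)>M(x,y)$. The
lift increases row $x$, decreases row $y$ and changes no other row. Therefore a
relation ``$c$ covers $w$'' can disappear only if $c=y$ or $w=x$, and can appear
only if $c=x$ or $w=y$. In particular,
\begin{equation}
C'(x)\subseteq C(x),\qquad C(z)\setminus C'(z)\subseteq\{y\}.
\end{equation}
If $y$ does drop out of $C(z)$, then $z\neq y$ and the reason is
$M'(y,x)<M'(z,x)\leq 1$. In this case
\begin{equation}
M'(z,y)=-1,\qquad M'(x,y)\geq 0,\qquad y\notin C'(x).
\end{equation}

If $x$ covers $z$, it still does so after the lift, and we are done. Otherwise
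$x\in C(x)\setminus C(z)$. Let $k$ be the first member of $C(x)\triangle C(z)$
in $\pi$, and let $D$ be the list of its predecessors. Since $k\in C(z)$, it
precedes $x$. By admissibility, $\pi'$ also begins with $D$ followed by $k$. The
sets $C(x)$ and $C(z)$ agree on $D$, so (3) and (4) give
\begin{equation}
C'(x)\cap D\subseteq C'(z),\qquad k\notin C'(x).
\end{equation}
If $k\in C'(z)$, then (5) shows that $x$ is above $z$ in $\tau'$.

There remains the case where $k=y$ drops out of $C(z)$, so that (4) holds. As
$z$ is below $x$ in $\tau$, it does not cover $x$ before the lift. Hence
$z\in C'(z)\setminus C'(x)$ by (3). It is now enough to prove that $z$ precedes,
in $\pi'$, every $c\in C'(x)\setminus C'(z)$. By (5), such a $c$ follows $y$.
So we may assume that $z$ follows $y$ too.

Write $\kappa(w)$ for the key of $w$ with respect to $D$. It is the same for $M$
and $M'$, since $x,y\notin D$. In the lexicographic order,
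\begin{equation*}
\kappa(z)\leq\kappa(y)\leq\kappa(x)\leq\kappa(c).
\end{equation*}
The first inequality holds because $y$ covered $z$ before the lift. The second
holds because $y$ was selected while $x$ was available, and the third because
$c\in C'(x)$. In the next coordinate, (4) gives
\begin{equation*}
M'(z,y)=-1<M'(x,y)\leq M'(c,y).
\end{equation*}
Thus, once $y$ is listed, the key of $z$ is strictly smaller than that of $c$,
and it stays smaller when further coordinates are added. So $z$ is listed before
$c$, and (ii) is proved.

\medskip
\noindent {\bf Theorem~3.} \textit{For each of the two matrices there is an
anonymous strict ranking procedure, computable in polynomial time and using a
fixed numbering of the candidates, with the following properties.}
\begin{center}
{\small\textit{Properties of the two ranking procedures.} \\
\vspace{3mm}
\begin{tabular}{|c|c|c|}
\hline
Property & Majority matrix & Margin matrix \\
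\hline
The first candidate is essential & yes & yes \\
\hline
Unanimity & yes & yes \\
\hline
Monotonicity & yes & yes \\
\hline
Majority rule & yes & yes \\
\hline
Condorcet & yes & yes \\
\hline
Strong Condorcet & yes & no \\
\hline
\end{tabular}
}
\end{center}

\textsl{Proof.}

In both cases we move the pivot to the top of a ranking $\tau$. The first
candidate is then essential. A Condorcet winner is the only essential candidate,
so the Condorcet property holds. Anonymity and the polynomial running time will
be evident from the constructions.

For the majority matrix, take $\pi$ and $\tau$ from Lemma~6. Lemma~5 gives
monotonicity. If $x$ covers $y$, then $C(x)\subsetneq C(y)$, so $x$ is above $y$
in $\tau$. The covered candidate $y$ is not the pivot, so $x$ remains above it.
This is the strong Condorcet property. It implies unanimity, since a candidate
preferred to $y$ by all voters covers $y$. It also implies the majority rule:
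after more than $n$ copies of a ballot are added, each candidate covers all
those below it on that ballot.

For the margin matrix, let $\pi=(b_1,\ldots,b_m)$ be a fixed list. Now let
$C(x)$ consist of $x$ and the candidates preferred to $x$ by all voters, and
define $P$ by (2). Draw an arc from $u$ to $w$ whenever $M(u,w)\geq 0$. The
relation ``$u$ reaches $w$ along arcs'' is complete and transitive. Let $\tau$
follow this relation, and within each equivalence class rank by increasing
penalty.

The members of the top class beat all other candidates. An optimal lottery of
the game restricted to this class is therefore optimal in the whole game, and
Lemma~1(a) shows that $E$ lies in the top class. By Lemma~1(c), $C(k)=\{k\}$ for
$k\in E$. These two facts give property (i) of Lemma~5.

A lift of $x$ can only add an arc leaving $x$ or delete an arc entering $x$. So
$x$ still reaches everyone it reached, and nobody new reaches $x$. Moreover,
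$P(x)$ does not increase and the other penalties do not decrease. This gives
(ii), and monotonicity follows from Lemma~5.

If all voters prefer $x$ to $y$, then $x$ reaches $y$, $P(x)<P(y)$, and $y$ is
not the pivot. So unanimity holds. If the majority relation is a linear order,
then $\tau$ is that order and the pivot is already first. This gives the
majority rule. The entry ``no'' is forced by Theorem~4(d) below.

\medskip
In Example~2, with the majority matrix and the alphabetical numbering, the list
is $(a,c,d,b,e)$ and the pivot is $e$. The penalties of $a,b,c,d,e$ are
$16,3,8,20,1$, so the ranking is $e>b>c>a>d$.

\medskip
Our rules consult inessential candidates, guarantee only the first place to the
essential set, and depart from the equilibrium probabilities. The last theorem
shows that none of these features can simply be removed. Its proof is in the
Appendix. The profiles used for (b) and (c) contain majority ties.

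\medskip
\noindent {\bf Theorem~4.} \textit{Statements (a)--(c) hold for both matrices,
with $n=m(m-1)$ voters.}

\textit{(a) For $m=5$, no monotone single-valued rule elects an essential
candidate as a function of only the set $E$ and the restriction of $M$ to it.}

\textit{(b) For $m=5$, no monotone strict ranking procedure always places all
essential candidates above all inessential ones.}

\textit{(c) Let $k\geq 3$ and $m=2k^2+k$. For every monotone lottery rule
supported in $E$, there is a profile at which some candidate beats the elected
one with probability at least $1-2/k$. For a maximal lottery at that profile,
this probability is at most $1/2$.}

\textit{(d) There is a profile with six candidates at which every candidate
essential for the margin matrix is covered.}

\bigskip

{\large \bf 5. Conclusion}
\medskip

The failure of monotonicity of maximal lotteries is due to their probabilities
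and not to their support. A coalition that grows until it has a leader gives a
monotone essential winner, a monotone lottery on exactly the essential set, and
a monotone strict ranking. The pivot rules make no attempt to reproduce the
equilibrium probabilities, and by Theorem~4(c) no monotone rule with this
support can keep their majority guarantee.

Two questions remain open. Is there a monotone refinement of the essential set
for margins that is anonymous, neutral, and single-valued for generic margins?
Is there a monotone strict ranking in which every candidate is essential in the
game formed by itself and those ranked below it?

\bigskip

{\bf References}.

1. Bouyssou D (2004) Monotonicity of `Ranking by Choosing': A Progress Report,
\textit{Social Choice and Welfare}, vol.~23. Pp.~249--273.

2. Brandl F, Brandt F, Seedig HG (2016) Consistent Probabilistic Social Choice,
\textit{Econometrica}, vol.~84. Pp.~1839--1880.

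3. Brandl F, Brandt F, Stricker C (2022) An Analytical and Experimental
Comparison of Maximal Lottery Schemes, \textit{Social Choice and Welfare},
vol.~58. Pp.~5--38.

4. Brandt F (2015) Set-Monotonicity Implies Kelly-Strategyproofness,
\textit{Social Choice and Welfare}, vol.~45. Pp.~793--804.

5. Brandt F (2026) The Bipartisan Set Is the Most Discriminating Stable
Tournament Solution, arXiv:2612.25125.

6. Dutta B (1988) Covering Sets and a New Condorcet Choice Correspondence,
\textit{Journal of Economic Theory}, vol.~44. Pp.~63--80.

7. Dutta B, Laslier JF (1999) Comparison Functions and Choice Correspondences,
\textit{Social Choice and Welfare}, vol.~16. Pp.~513--532.

8. Fishburn PC (1984) Probabilistic Social Choice Based on Simple Voting
Comparisons, \textit{Review of Economic Studies}, vol.~51. Pp.~683--692.

9. Kondratev AY, Mazalov VV (2015) The Ranking Problem of Alternatives as a
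Cooperative Game, arXiv:1511.04437.

10. Kondratev AY, Mazalov VV (2020) Tournament Solutions Based on Cooperative
Game Theory, \textit{International Journal of Game Theory}, vol.~49.
Pp.~119--145.

11. Kreweras G (1965) Aggregation of Preference Orderings, \textit{Mathematics
and Social Sciences I}, Mouton. Pp.~73--79.

12. Laffond G, Laslier JF, Le Breton M (1993) The Bipartisan Set of a Tournament
Game, \textit{Games and Economic Behavior}, vol.~5. Pp.~182--201.

13. Lanctot M, Larson K, Bachrach Y, et al. (2023) Evaluating Agents Using
Social Choice Theory, arXiv:2312.03121.

14. McGarvey DC (1953) A Theorem on the Construction of Voting Paradoxes,
\textit{Econometrica}, vol.~21. Pp.~608--610.

15. Nowak AS, Radzik T (1994) The Shapley Value for $n$-Person Games in
Generalized Characteristic Function Form, \textit{Games and Economic Behavior},
vol.~6. Pp.~150--161.

16. Peters J (2024) Candidate Monotonicity and Proportionality for Lotteries and
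Non-Resolute Rules, arXiv:2410.10095.

17. Rose DJ, Tarjan RE, Lueker GS (1976) Algorithmic Aspects of Vertex
Elimination on Graphs, \textit{SIAM Journal on Computing}, vol.~5.
Pp.~266--283.

18. Sanver MR, Zwicker WS (2012) Monotonicity Properties and Their Adaptation to
Irresolute Social Choice Rules, \textit{Social Choice and Welfare}, vol.~39.
Pp.~371--398.

19. Shapley LS, Shubik M (1954) A Method for Evaluating the Distribution of
Power in a Committee System, \textit{American Political Science Review},
vol.~48. Pp.~787--792.

20. Tucker AW (1956) Dual Systems of Homogeneous Linear Relations,
\textit{Linear Inequalities and Related Systems}, Princeton University Press.
Pp.~3--18.

\newpage

\begin{center}
\Large \bf Appendix
\end{center}

\textsl{Proof of Theorem~4.}

We realize a skew-symmetric matrix $G$ with entries in $\{-1,0,1\}$ by the
method of McGarvey (1953). Assign two voters to each pair $\{x,y\}$. The first
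ranks this pair at the top, followed by the other candidates in a fixed order.
The second ranks the other candidates in the reverse order, followed by the
pair. If $G(x,y)=1$, both prefer $x$ to $y$. If $G(x,y)=0$, the first prefers
the member of the pair with the smaller number, and the second prefers the
other one.

The profile has $m(m-1)$ voters, majority matrix $G$ and margin matrix $2G$. So
the two essential sets coincide. Increasing $G(x,y)$ by one is a lift of $x$. We
may therefore argue directly with such matrices.

\medskip
(a) Suppose that such a rule exists. Name the five candidates $a,b,c,d,e$ in any
way. Let $e$ lose to everyone, and let
\begin{equation*}
a\to b;\qquad b\to c,d;\qquad c\to a,d;\qquad d\to a.
\end{equation*}
The essential set is the directed triangle $a\to b\to c\to a$. After two lifts
of $a$ that reverse the arc $c\to a$, it is the triangle $a\to b\to d\to a$.
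Thus the rule assigns a winner to every directed triangle, and if $a$ wins one
triangle containing the arc $a\to b$, it wins all three of them. Mark the arc
$a\to b$ in that case.

Each directed triangle now contains exactly one marked arc, namely the one
leaving its winner. Each arc lies in three directed triangles. Hence the number
of directed triangles is divisible by 3. But on five candidates there are 20 of
them.

\medskip
(b) Let the candidates be the residues modulo 5. In $G$, let $i\to i+1$ for all
$i$, with all other pairs tied. Obtain $G_0$ by replacing the tie between 0 and
3 with $3\to 0$. In $G_0$, the lottery $\frac16(1,2,1,2,0)$ has payoff 0 against
$0,1,2,3$ and payoff $\frac16$ against 4. So the essential set is $\{0,1,2,3\}$,
and candidate 0 must be among the first four.

Since $G$ arises from $G_0$ by a lift of 0, this candidate is among the first
four at $G$ too. Rotating the construction gives the same conclusion for each of
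the five candidates, which is impossible.

\medskip
(c) Take candidates $x_i$, $r_{is}$ and $z_{is}$, where $1\leq i,s\leq k$. In
$G$, let
\begin{gather*}
x_i\to r_{is},\qquad x_i\to z_{is},\qquad z_{is}\to r_{it}\quad(t\neq s),\\
z_{is}\to x_j\quad(j\neq i),\qquad r_{jt}\to z_{is}\quad(j\neq i),
\end{gather*}
with all other pairs tied. Obtain $G_i$ from $G$ by making $x_i$ tie with
$r_{i1},\ldots,r_{ik}$. We claim that the essential set of $G_i$ is
\begin{equation*}
W_i=\{x_1,\ldots,x_k\}\cup\{r_{i1},\ldots,r_{ik}\}.
\end{equation*}
All pairs within $W_i$ are tied. Put weight $k-\frac12$ on $x_i$, weight
$\varepsilon=\frac1{2k}$ on each other $x_j$, and weight 1 on each $r_{is}$. For
$j\neq i$, the payoffs of this weight vector against the outsiders $r_{js}$,
$z_{is}$ and $z_{js}$ are, respectively,
\begin{equation*}
\varepsilon,\qquad \tfrac12-(k-1)\varepsilon,\qquad \tfrac12-(k-3)\varepsilon.
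\end{equation*}
All three are positive, which proves the claim.

Let $\varphi$ be a monotone lottery rule supported in the essential set. Choose
$i$ with $\varphi_{x_i}(G)\leq 1/k$. Since $G$ arises from $G_i$ by lifts of
$x_i$, we have $\varphi_{x_i}(G_i)\leq 1/k$. Next choose $s$ with
$\varphi_{r_{is}}(G_i)\leq 1/k$. Candidate $z_{is}$ beats every member of $W_i$
except $x_i$ and $r_{is}$. So it beats the candidate elected at $G_i$ with
probability at least $1-2/k$.

All nonzero margins at $G_i$ have the same size. Hence a candidate drawn from a
maximal lottery is at least as likely to beat a given opponent as to lose to it,
and it loses with probability at most $1/2$.

\medskip
(d) Take candidates $a_i,b_i$ with $i$ modulo 3. Give margin 2 to the arcs
\begin{equation*}
a_i\to a_{i+1},\qquad b_i\to b_{i+1},\qquad b_i\to a_i,\qquad b_i\to a_{i+1},
\end{equation*}
and margin 6 to the arcs $a_i\to b_{i+1}$. These margins are realized by using
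three pairs of voters for each arc of margin 6. For the margin matrix, the
uniform lottery on $\{a_0,a_1,a_2\}$ has payoff 0 against each $a_i$ and payoff
$2/3$ against each $b_i$. So $E=\{a_0,a_1,a_2\}$. However, $a_i$ beats only
$a_{i+1}$ and $b_{i+1}$, while $b_i$ beats both of them and $a_i$ as well. Hence
$b_i$ covers $a_i$. This proves Theorem~4.

\end{document}
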